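\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{LemmaA}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Sharp Bounds for Parallel Flow Covers of General Graphs with Arbitrary Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parallel flow in a graph is a family of vertex-disjoint cycles and paths, where the paths must end in a prescribed boundary. Ji, Yang, Zhang and Tay showed that a tree of maximum degree $\Delta$ is covered by $\ceil{\Delta/2}$ parallel flows when the boundary consists of the vertices of degree less than $\Delta$. We treat all graphs and all boundaries. Whenever a cover exists, $\ceil{2\Delta/3}+1$ parallel flows suffice. For $\Delta\geq 3$, this is best possible if $\Delta\not\equiv 2\pmod 3$, and within one of best possible otherwise. We also determine how the coefficient falls from $2/3$ to $1/2$. If $\lambda$ is the smallest size of an odd edge cut around a set of non-boundary vertices, then $(1+1/\lambda)\Delta/2+20$ parallel flows suffice. For every $\lambda$ and $\Delta$, only the constant $20$ can be improved.
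\end{abstract}

\section{Introduction}

Let $G$ be a graph of maximum degree $\Delta$, with a set $V'$ of boundary vertices. In an image, the rows are disjoint paths running from boundary to boundary, and so are the columns. Ji, Yang, Zhang and Tay \cite{Ji19} call such a family a \emph{parallel flow}, and allow it to contain cycles as well. Their graph flow convolutional network (GFCN) covers the edges of $G$ by parallel flows and trains one set of one dimensional filters for each flow. The least number $\mu(G,V')$ of flows in a cover thus controls the size of the model.

The main theorem of \cite{Ji19} gives $\mu(G,V')=\ceil{\Delta/2}$ when $G$ is a tree and $V'$ consists of the vertices of degree less than $\Delta$. For other graphs, \cite{Ji19} gives a bound quadratic in $\Delta$, provided that every vertex is in the boundary. That case is in fact classical: Petersen's $2$-factor theorem \cite{Pet91} gives the value $\ceil{\Delta/2}$ whenever all vertices of odd degree are in the boundary (see also \cite[Theorem~1.5]{Akb25}). If paths may end anywhere but cycles are forbidden, one obtains the linear arboricity problem, for which a proof of the conjectured bound for large $\Delta$ has recently appeared \cite{Che26}.

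The difficulty addressed here comes from vertices of odd degree at which no path may end. Some edge at each of them must be covered twice, and these repeated edges can accumulate at other vertices. For the empty boundary, the problem is to cover a bridgeless graph by few $2$-regular subgraphs. Jaeger's $8$-flow theorem \cite{Jae79} covers such a graph by three subgraphs with even degrees, so Petersen's theorem gives the bound $3\floor{\Delta/2}$. The closest other result we know is due to Fan \cite{Fan98}, who confirmed a conjecture of Pyber by finding a cycle cover with each vertex on at most $\Delta$ cycles. To our recollection, Fan also asked whether $2\Delta/3+2$ is enough. That question does not require the cycles to be grouped into few vertex-disjoint families.

In this paper, we prove that $\mu(G,V')\leq\ceil{2\Delta/3}+1$ for every graph and every boundary that admit a cover. The bound is attained for all $\Delta\geq3$ with $\Delta\not\equiv2\pmod 3$, and it answers the above question affirmatively. We then prove a second bound, sharp up to an absolute additive constant, which interpolates between $2\Delta/3$ and the value $\Delta/2$ for trees.

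The proofs build on several earlier ideas. Our circulations modulo $3$ come from Seymour's proof of the $6$-flow theorem \cite{Sey81}. We use the inductive form of that proof given by DeVos and Nurse \cite{Dev23}, and the observation of \cite{Jae92} that it can avoid prescribed values. Changing an integer circulation within its residue class to reduce its total weight is a known device (e.g., \cite{Fan92,Cha25}); we control the weight at all vertices simultaneously. For the second bound, we also use the iterative rounding method of Jain \cite{Jai01}, as developed for degree constraints in \cite{Lau08,Lau15}.

Section~\ref{sec:pf} gives the definitions and states the two theorems. Section~\ref{sec:circ} develops the tools that turn circulations into parallel flows. Section~\ref{sec:sharp} shows that the bounds are sharp, and Section~\ref{sec:con} concludes. The theorems are proved in the appendices.

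\section{Parallel flows with a boundary}\label{sec:pf}

In this section, we identify the obstruction to the existence of a cover, and state our bounds in terms of it.

\subsection{Covers and odd cuts}

All graphs are finite. We allow parallel edges and loops, although the extremal examples are simple and connected. A loop contributes $2$ to the degree $d(v)$. Loops and pairs of parallel edges count as cycles. A $2$-regular subgraph need not be spanning and may be empty. A graph is \emph{even} if all its degrees are even.

For $G=(V,E)$ and $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$. Subscripts, as in $d_H$ and $\delta_H$, restrict to a subgraph or an edge set. We call $X$ \emph{odd} or \emph{even} according to the parity of $|\delta(X)|$, which equals that of $\sum_{v\in X}d(v)$. If a connected graph has a bridge, then at least two of the components left by deleting all bridges meet exactly one bridge. We call these components the \emph{end pieces}.

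\begin{Definition}[\cite{Ji19}]
Fix a \emph{boundary} $V'\subseteq V$. A \emph{parallel flow} is a vertex-disjoint family of single vertices, cycles, and paths with both ends in $V'$. A \emph{cover} is a collection of parallel flows that together contain every edge. The least size of a cover is denoted by $\mu(G,V')$.
\end{Definition}

Equivalently, a parallel flow is a subgraph of maximum degree at most $2$ whose vertices of degree $1$ lie in $V'$. Different flows in a cover may share edges.

\begin{Definition}
Let $\lambda(G,V')$ be the minimum of $|\delta(X)|$ over all odd sets $X\subseteq V\setminus V'$, or $\infty$ if there is no such set. The boundary is \emph{admissible} if $\lambda(G,V')\geq3$.
\end{Definition}

An odd set contains a vertex of odd degree, so a finite $\lambda(G,V')$ is at most $\Delta$. The next lemma collects the elementary and classical cases.

\begin{Lemma}\label{lem:basic}\
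\begin{enumerate}[(a)]
\item If $X\subseteq V\setminus V'$, every parallel flow has an even number of edges in $\delta(X)$. Hence a cover can exist only if $V'$ is admissible.
\item Every cover has at least $\ceil{\Delta/2}$ flows.
\item We have $\mu(G,V')=\ceil{\Delta/2}$ if $\lambda(G,V')=\infty$. The same holds if $\Delta\geq2$, $G$ has a proper $\Delta$-edge-coloring, and $V'$ contains all vertices of degree less than $\Delta$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
For (a), a flow has even degree at each vertex of $X$. For (b), consider a vertex of degree $\Delta$. In the first case of (c), all vertices of odd degree lie in $V'$. Pair them by new edges, split the resulting even graph into $\ceil{\Delta/2}$ subgraphs that are $2$-regular (Petersen's theorem, or Lemma~\ref{lem:konig} below), and delete the new edges. In the second case, take unions of pairs of color classes, using one class twice if $\Delta$ is odd.
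\end{IEEEproof}

\subsection{Bounds for general graphs}

The second case of Lemma~\ref{lem:basic}(c) includes the trees of \cite{Ji19}. In general, the correct coefficient of $\Delta$ is $2/3$.

\begin{Theorem}\label{thm:main}
Let $G$ be a graph of maximum degree $\Delta$, and let $V'$ be any admissible boundary. Then a cover exists, and
\[
\mu(G,V')\leq\ceil{\frac{2\Delta}{3}}+1 .
\]
For every $\Delta\geq3$ with $\Delta\not\equiv2\pmod3$, equality holds for some connected simple graph and some boundary. For the other $\Delta\geq3$, the bound is within one of best possible.
\end{Theorem}
\begin{IEEEproof}
The bound is proved in Appendix~\ref{app:main}, and its sharpness in Example~\ref{ex:claw}.
\end{IEEEproof}

The extremal graphs have many cuts of size $3$. As the odd cuts grow, the worst case decreases as follows.

\begin{Theorem}\label{thm:odd}
Let $G$ be a graph of maximum degree $\Delta$, let $V'$ be an admissible boundary, and put $\lambda=\lambda(G,V')$. Then
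\[
\mu(G,V')\leq\Big(1+\frac1\lambda\Big)\frac{\Delta}{2}+20 .
\]
For every odd $\lambda\geq3$ and every $\Delta\geq\lambda$, there is a connected simple graph with these parameters for which $\mu(G,V')\geq(1+1/\lambda)\Delta/2$.
\end{Theorem}
\begin{IEEEproof}
The bound is proved in Appendix~\ref{app:odd}, and its sharpness in Example~\ref{ex:bip}.
\end{IEEEproof}

Theorem~\ref{thm:odd} makes no assumption on even cuts. It gives $\mu(G,V')=\Delta/2+O(1)$ whenever $\lambda$ is at least a fixed positive fraction of $\Delta$. A tree with the boundary of \cite{Ji19} and $\Delta\geq2$ has $\lambda\geq\Delta$, and so lies at the end of this range.

\section{From circulations to parallel flows}\label{sec:circ}

In this section, we prove four lemmas and deduce Theorem~\ref{thm:main} for bridgeless graphs.

Each edge consists of two half-edges, one at each end. A \emph{circulation} $f$ with values in $\mathbb{R}$, $\Z$ or $\Z_3$ assigns a value to each half-edge, thought of as the amount leaving the vertex along it. The two halves of an edge have opposite values, and the values at each vertex sum to zero. For an oriented edge $e$, we write $f(e)$ for the value at its tail. For a set $S$ of half-edges, $f(S)$ is the sum over $S$. The \emph{load} of an integer circulation at $v$ is the integer
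\[
\ell_f(v)=\frac12\sum_{h\text{ at }v}|f(h)| .
\]
We often use the following standard fact. If a connected subgraph is contracted, any circulation of the contracted graph extends to the original graph, by solving for the values on a spanning tree of the subgraph.

\subsection{Decomposition and rounding}

The first lemma is the usual proof of Petersen's theorem, with multiplicities.

\begin{Lemma}\label{lem:konig}
Let $f$ be an integer circulation with all loads at most an integer $k$. Then there are $k$ subgraphs, each $2$-regular, such that every edge $e$ lies in exactly $|f(e)|$ of them.
\end{Lemma}
\begin{IEEEproof}
Orient the edges so that $f(e)\geq0$. Take two copies $v^+,v^-$ of each vertex $v$. For each edge $e$ from $u$ to $v$, join $u^+$ to $v^-$ by $f(e)$ copies of $e$. Join $v^+$ to $v^-$ by $k-\ell_f(v)$ dummy edges. This bipartite graph is $k$-regular, so it splits into $k$ perfect matchings by K\"onig's theorem. A matching contains at most one copy of each edge, and its non-dummy edges form vertex-disjoint directed cycles in $G$.
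\end{IEEEproof}

A family of sets is \emph{laminar} if any two members are disjoint or nested.

\begin{Lemma}\label{lem:round}
Let $y$ be a real circulation and $\phi$ a $\Z_3$-circulation. At each vertex $v$, fix a laminar family $\mathcal S_v$ of sets of half-edges at $v$. There is a random integer circulation $f\equiv\phi\pmod3$ with mean $y$ such that, in every outcome, $|f(S)-y(S)|<3$ whenever $S$ is a single half-edge or a member of some $\mathcal S_v$.
\end{Lemma}
\begin{IEEEproof}
Lift $\phi$ to integers outside a maximal spanning forest, and solve for the values on the forest. This gives an integer circulation $f_0\equiv\phi$. Put $z=(y-f_0)/3$.

Replace each $v$ by the rooted tree that represents $\mathcal S_v$ under inclusion. Attach each half-edge to the smallest member containing it, or to the root if there is none. Then $z$ extends to a circulation with value $z(S)$ on the tree edge entering $S$. Consider the circulations of the new graph that lie between $\floor{z}$ and $\ceil{z}$ on every edge. They form a polytope with integer vertices, since the incidence matrix of a directed graph is totally unimodular. So $z$ is the mean of a random integer point $Z$ of this polytope. Contract the trees again and take $f=f_0+3Z$.
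\end{IEEEproof}

The factor $2/3$ arises from rounding the zero circulation.

\begin{Lemma}\label{lem:lift}
For every $\Z_3$-circulation $\phi$, there is an integer circulation $f\equiv\phi$ with $|f|\leq2$ and $\ell_f(v)\leq\ceil{2d(v)/3}$ for all $v$. Given an edge $e$ with $\phi(e)\neq0$ and an end $b$ of $e$, we may also require $|f(e)|=1$ and $\ell_f(b)\leq\floor{2d(b)/3}$.
\end{Lemma}
\begin{IEEEproof}
We may delete the edges on which $\phi$ vanishes, and orient the others so that $\phi=1$ on each. Let $O_v$ be the set of outgoing half-edges at $v$. Apply Lemma~\ref{lem:round} with $y=0$ and $\mathcal S_v=\{O_v\}$. Each edge receives a value $t\in\{1,-2\}$, and $|t|=(4-t)/3$ for both values. The values on the edges leaving $v$ sum to $f(O_v)$, as do those on the edges entering $v$. Therefore
\begin{equation}\label{eq:load}
\ell_f(v)=\frac{2d(v)-f(O_v)}{3}<\frac{2d(v)}3+1 .
\end{equation}
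This proves the first statement.

For the second, we may negate $\phi$ and $f$, and so assume that $e$ leaves $b$ along a half-edge $h\in O_b$. If $3$ divides $|O_b|$, then $f(O_b)=0$ in every outcome. As the mean is zero, some outcome has $f(e)=1$.

Otherwise, choose $S\subseteq O_b$ with $h\in S$, $|S|\in\{1,2\}$ and $|S|\equiv|O_b|\pmod 3$, and add $O_b\setminus S$ to $\mathcal S_b$. Then $f(O_b\setminus S)=0$ in every outcome. Some outcome has $f(S)\geq0$, which forces all values on $S$ to be $1$. In both cases $f(e)=1$ and $f(O_b)\geq0$, so \eqref{eq:load} gives $\ell_f(b)\leq 2d(b)/3$.
\end{IEEEproof}

\subsection{Bridgeless graphs}

We need a form of Seymour's theorem \cite{Sey81} in which the exceptional cycles are vertex-disjoint. The proof is that of \cite{Dev23}, with cut vertices in place of cut edges.

\begin{Lemma}\label{lem:seymour}
Let $G$ be bridgeless, and let $Q$ be a vertex or a cycle of $G$. There are a $2$-regular subgraph $C$, vertex-disjoint from $Q$, and a $\Z_3$-circulation that is nonzero on every edge outside $C\cup Q$.
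\end{Lemma}
\begin{IEEEproof}
We may assume that $G$ is connected and, by contraction, that $Q$ is a vertex $r$. We use induction on $|V|$. Loops are given the value $1$ and deleted, which settles the case $|V|=1$.

Let $B$ be an end block of a component of $G-r$. If $B$ is a single vertex, put $U=V(B)$. Otherwise put $U=V(B)\setminus\{c\}$, where $c$ is the cut vertex of the component that lies in $B$, or any vertex of $B$ if there is none.

\emph{Case 1: there are two edges $rx,rx'$ with $x,x'\in U$.} This always happens if $B$ is a single vertex. If $x=x'$, let $N$ be this vertex. If not, $B$ is $2$-connected with at least three vertices, and we let $N$ be a cycle of $B$ through $x$ and $x'$. Contract $N$, $rx$ and $rx'$ into a new root and apply induction. Each element of $\Z_3$ is a sum of two nonzero elements. We can therefore give $rx$ and $rx'$ nonzero values that make the net outflow from $V(N)$ zero, and then extend the circulation over $N$. If $N$ is a cycle, add it to $C$.

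\emph{Case 2: at most one edge $e$ joins $r$ to $U$.} Form $G_1$ by shrinking $V\setminus U$ to a root. Form $G_2$, with root $r$, by contracting $B$ to $c$. Both graphs are bridgeless and smaller than $G$, so induction gives $(C_1,\phi_1)$ and $(C_2,\phi_2)$. Their edge sets cover $E$ and share only $e$. If $e$ exists, it meets the root in both graphs, so both its values are nonzero. Negating $\phi_1$ if necessary, we make them agree. The combined function satisfies conservation at every vertex other than $c$, and hence also at $c$. Finally, $C_1$ lies in $G[U]$, while $C_2$ avoids $e$ and lies in $G-U-r$. Take $C=C_1\cup C_2$.
\end{IEEEproof}

Applying Lemmas~\ref{lem:seymour}, \ref{lem:lift} and \ref{lem:konig} in this order, with $Q$ a vertex, and adding $C$ to the resulting subgraphs, we obtain a bound that also holds locally.

\begin{Corollary}\label{cor:bridgeless}
A bridgeless graph of maximum degree $\Delta$ is covered by $\ceil{2\Delta/3}+1$ subgraphs, each $2$-regular, such that every vertex $v$ lies in at most $\ceil{2d(v)/3}+1$ of them and every edge in at most three.
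\end{Corollary}

\section{Sharpness of the bounds}\label{sec:sharp}

In this section, we give the extremal examples and discuss the case left open by Theorem~\ref{thm:main}.

\subsection{Extremal graphs}

Fix $\Delta\geq3$. A \emph{$3$-lobe} at a vertex $v$ is a copy of $K_4$ containing $v$. A \emph{$2$-lobe} at $v$ is a copy of $K_{\Delta+1}$ with one edge subdivided by $v$. In both cases, the vertices other than $v$ are new and are not in the boundary. Each integer $m\geq0$ other than $1$ can be written as $m=3p+2q$ with $p\geq0$ and $q\in\{0,1,2\}$. A \emph{bouquet of degree $m$} at $v$ consists of $p$ $3$-lobes and $q$ $2$-lobes.

By Lemma~\ref{lem:basic}(a), a flow that enters a lobe at $v$ uses two edges of that lobe at $v$, and so no other edge at $v$. Thus a bouquet of degree $m$ occupies at least $2p+q=\floor{2m/3}$ flows at $v$.

\begin{Example}\label{ex:claw}
Take a star with three leaves, let $V'$ consist of the leaves, and attach a bouquet of degree $\Delta-1$ at each leaf. Every edge lies on a cycle or on a path between two leaves, so $V'$ is admissible. Each flow uses an even number of edges at the center. Hence some edge of the star lies in at least two flows of any cover. Counting at its leaf gives
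\[
\mu(G,V')\geq\floor{2(\Delta-1)/3}+2 .
\]
The right side is $\ceil{2\Delta/3}+1$ if $\Delta\not\equiv2\pmod3$, and $\ceil{2\Delta/3}$ otherwise.
\end{Example}

The coefficient $2/3$ is also needed for the particular boundary used in \cite{Ji19}.

\begin{Example}\label{ex:petersen}
Let $\Delta$ be odd. Attach a bouquet of degree $\Delta-3$ at each vertex of the Petersen graph. Then attach $2$-lobes at the new vertices of degree $3$ until the graph is $\Delta$-regular. The graph is bridgeless, and the boundary of \cite{Ji19} is empty.

Every cycle cover of the Petersen graph has a vertex on at least three cycles. Indeed, otherwise the cycles have total length $20$, the edges covered twice form a perfect matching $M$, and every cycle alternates with respect to $M$. The complement of $M$ consists of two $5$-cycles joined by $M$. So each cycle of the cover has length divisible by $4$, and hence equal to $8$. But $8$ does not divide $20$. It follows that
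\[
\mu(G,\emptyset)\geq3+\floor{2(\Delta-3)/3}=\floor{2\Delta/3}+1 .
\]
Thus the formula for trees fails for every odd $\Delta\geq3$, and Theorem~\ref{thm:main} is attained with this boundary when $\Delta\equiv3\pmod6$.
\end{Example}

\begin{Example}\label{ex:bip}
Let $3\leq\lambda\leq\Delta$ with $\lambda$ odd, and take $G=K_{\lambda,\Delta}$ and $V'=\emptyset$. This graph is $\lambda$-edge-connected, so $\lambda(G,V')=\lambda$. At each vertex on the side of size $\Delta$, a cover uses at least $\lambda+1$ edges, counted with multiplicity. A flow has at most $2\lambda$ edges. Hence $\mu(G,V')\geq(\lambda+1)\Delta/(2\lambda)$.
\end{Example}

\subsection{The remaining residue class}

For $\Delta\equiv2\pmod3$ with $\Delta\geq5$, we do not determine whether the worst case is $k=\ceil{2\Delta/3}$ or $k+1$. Suppose that $k$ flows always suffice. Subdivide each edge of a bridgeless cubic graph, attach a bouquet of degree $\Delta-2$ at each subdividing vertex, and take $V'=\emptyset$. Each bouquet occupies at least $k-2$ flows. We obtain $k$ even subgraphs that cover each edge of the cubic graph once or twice. Together with their symmetric difference, they cover each edge exactly twice. For $\Delta=5$, this is the assertion of the $5$-cycle double cover conjecture (see \cite{Zha12}).

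\section{Conclusion}\label{sec:con}

We bounded the number of parallel flows needed to cover an arbitrary graph with an arbitrary admissible boundary. The worst case is now known exactly for two residue classes of $\Delta$ modulo $3$, and within one for the third. It is also known within an absolute constant for each size of the smallest odd cut. It remains to settle the third residue class and to find the best constant in Theorem~\ref{thm:odd}, which we have not tried to optimize.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume that $G$ is connected. If $\Delta\leq2$, then $G$ is itself a parallel flow, because admissibility puts every vertex of degree $1$ in $V'$. So let $\Delta\geq3$ and $k=\ceil{2\Delta/3}$. By Corollary~\ref{cor:bridgeless}, we may assume that $G$ has a bridge. The following lemma handles the end pieces.

\begin{LemmaA}\label{lem:end}
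Let $L$ be a bridgeless graph with an edge $e$, and let $b$ be an end of $e$. Suppose that $d(b)\leq\Delta+1$ and that all other degrees are at most $\Delta$. For each $w\in\{1,2\}$, there are $k+1$ subgraphs, each $2$-regular, that cover $L$ and of which exactly $w$ contain $e$.
\end{LemmaA}
\begin{IEEEproof}
If $w=1$, apply Lemma~\ref{lem:seymour} with $Q=b$ to obtain $C$ and $\phi$, and put $C'=C$. Then $e\notin C'$ and $\phi(e)\neq0$. If $w=2$, apply it with $Q$ a cycle through $e$, and put $C'=C\cup Q$. By adding a circulation around $Q$, we may again assume that $\phi(e)\neq0$.

In both cases $C'$ is $2$-regular and contains every edge on which $\phi$ vanishes. Since $\floor{2(\Delta+1)/3}=k$, Lemma~\ref{lem:lift} gives $f\equiv\phi$ with $|f(e)|=1$ and all loads at most $k$. Take $C'$ together with the $k$ subgraphs given by Lemma~\ref{lem:konig}.
\end{IEEEproof}

Let $L_1,\ldots,L_t$ be the end pieces of $G$, where $t\geq2$. Let $e_i$ be the bridge that meets $L_i$, and $a_i$ its end in $L_i$. By admissibility, $L_i$ contains a vertex $b_i\in V'$.

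Contract each $L_i$ to a vertex, and join these $t$ vertices by a new cycle $Q$. Every bridge of $G$ separates two end pieces, so the new graph $G^*$ is bridgeless. The vertices of $Q$ have degree $3$, so $G^*$ has maximum degree at most $\Delta$. Lemmas~\ref{lem:seymour}, \ref{lem:lift} and \ref{lem:konig} give $2$-regular subgraphs $F_0=C,F_1,\ldots,F_k$ that cover all edges of $G^*$ outside $Q$. As $C$ avoids the vertices of $Q$, the edge $e_i$ lies in $w_i=|f(e_i)|\in\{1,2\}$ of them.

Next, add to $L_i$ a new edge $e_i'=a_ib_i$, which is a loop if $a_i=b_i$. The resulting graph is bridgeless. Its degrees are those in $G$, except that the degree of $b_i$ is larger by one. Lemma~\ref{lem:end} with $w=w_i$ gives a cover $F_0^i,\ldots,F_k^i$ of this graph. Number it so that $e_i'\in F_j^i$ exactly when $e_i\in F_j$.

For each $j$, take the edges of $F_j,F_j^1,\ldots,F_j^t$ and discard the edges of $Q$ and the edges $e_i'$. The bridge $e_i$ takes the place of one half of $e_i'$ at $a_i$, and only the other half, at $b_i$, is lost. So we obtain a subgraph of $G$ with degrees at most $2$, in which degree $1$ occurs only at the vertices $b_i$. These $k+1$ parallel flows cover $G$. \hfill$\blacksquare$

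\section{Proof of Theorem~\ref{thm:odd}}\label{app:odd}

Call a spanning subgraph $H$ of $G$ a \emph{frame} if $|\delta_H(X)|\geq3$ for every set $X\subseteq V$ that is odd in $G$. No boundary is involved in this notion. We first find a frame with small degrees. We then construct a circulation that has absolute value $1$ outside the frame, and about $4/3$ on average at most on the frame edges at each vertex.

\subsection{A frame with small degrees}

The next lemma is a form of the degree-bounded rounding results of \cite{Lau08,Lau15}. We include a proof of the version that we need.

\begin{LemmaA}\label{lem:frame}
Let $x\in[0,1]^E$ satisfy $x(\delta(X))\geq3$ for every odd set $X$. Then $G$ has a frame $H$ with $d_H(v)\leq x(\delta(v))+29$ for all $v$.
\end{LemmaA}
\begin{IEEEproof}
We use the uncrossing lemma of Jain \cite{Jai01}, which states the following. Let $\rho$ be a set function with $\rho(\emptyset)=\rho(V)=0$ such that, for all $X,Y\subseteq V$,
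\[
\rho(X)+\rho(Y)\leq\max\{\rho(X\cap Y)+\rho(X\cup Y),\ \rho(X\setminus Y)+\rho(Y\setminus X)\}.
\]
Let $x\geq0$ satisfy $x(\delta(X))\geq\rho(X)$ for all $X$, and call $X$ \emph{tight} if equality holds. Then, on the support of $x$, the indicator vectors of the cuts of all tight sets are spanned by those of a laminar family of tight sets. By parity, the lemma applies to the function $\rho$ that is $3$ on odd sets and $0$ on even sets.

We ignore loops, and call a vector \emph{feasible} if it satisfies the hypothesis of Lemma~\ref{lem:frame}. Put $F=\{e:0<x_e<1\}$ and $W=\{v:d_F(v)\geq30\}$. Let $\Pi$ be the polytope of feasible vectors that agree with $x$ outside $F$ and have the same sum as $x$ on $\delta(v)$ for every $v\in W$. We claim that, if $F\neq\emptyset$, some point of $\Pi$ has fewer fractional coordinates than $x$. Repeated use of the claim gives the indicator vector of a frame. The sum at $v$ is unchanged until at most $29$ fractional edges remain at $v$, and afterwards it grows by at most $29$. So the claim implies the lemma.

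Suppose that the claim fails. Then every edge of $F$ meets $W$, since an edge that does not could be raised to $1$. We may replace $x$ by a vertex of $\Pi$, which has the same $F$ and $W$. Write $\chi_X$ for the indicator vector of $\delta_F(X)$. By uncrossing, there is a laminar family $\mathcal L$ of tight odd sets whose vectors $\chi_X$ are linearly independent, with
\begin{equation}\label{eq:rank}
|F|\leq|\mathcal L|+|W| .
\end{equation}
For each $X\in\mathcal L$, the weight $x(\delta_F(X))$ is a positive integer.

Let $F_1$ consist of the edges of $F$ with one end outside $W$. Assign each such edge to the smallest member of $\mathcal L$ containing that end, if there is one. We show that fewer than $14|W|$ members receive less than two edges.

If $X\in\mathcal L$ avoids $W$, then no edge of $F$ lies inside $X$. So $\delta_F(X)$ is the disjoint union of the edges assigned to $X$ and the sets $\delta_F(Y)$, where $Y$ runs over the maximal members properly contained in $X$. The set of assigned edges is nonempty by independence, and has integer weight. It therefore has at least two edges.

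The remaining members have fewer than $2|W|$ distinct intersections with $W$, since these intersections form a laminar family. The members with a given intersection $S\neq\emptyset$ form a chain $X_0\subset\cdots\subset X_p$. For $i\geq1$, put $Z_i=X_i\setminus X_{i-1}$. Let $I_i$ and $O_i$ be the sets of edges of $F$ from $Z_i$ to $S$ and to $W\setminus S$, respectively. These are all the edges of $F$ that meet $Z_i$, and
\begin{equation}\label{eq:diff}
\chi_{X_i}-\chi_{X_{i-1}}=\mathbf 1_{O_i}-\mathbf 1_{I_i}.
\end{equation}
The $I_i$ are disjoint subsets of $\delta(X_0)$, and the $O_i$ are disjoint subsets of $\delta(X_p)$. Hence $\sum_i x(I_i\cup O_i)\leq6$. If $Z_i$ contains a member of $\mathcal L$, then $x(I_i\cup O_i)\geq1$, so this happens for at most six indices. For every other $i\geq1$, all of $I_i\cup O_i$ is assigned to $X_i$. By \eqref{eq:diff}, this set is nonempty and $x(O_i)-x(I_i)$ is an integer, so it has at least two edges. Counting $X_0$, each chain has at most seven exceptional members.

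Thus $|\mathcal L|<|F_1|/2+14|W|$. With \eqref{eq:rank}, this gives
\[
\sum_{v\in W}d_F(v)=2|F|-|F_1|<30|W|,
\]
contrary to the definition of $W$.
\end{IEEEproof}

\subsection{A circulation with small loads}

We refine Seymour's construction so that it also produces a connected spanning subgraph $A$. This subgraph will correct parities, and at each vertex it shares only boundedly many edges with the sets $B$ and $C$ that correct residues modulo $3$. A graph with one vertex counts as $3$-edge-connected.

\begin{LemmaA}\label{lem:structure}
Let $K$ be $3$-edge-connected, possibly with one distinguished edge $q$. There are edge sets $A,B,C$, with $B\cap C=\emptyset$ and $q\notin B\cup C$, such that:
\begin{enumerate}[(a)]
\item $A$ forms a connected spanning subgraph, and $C$ forms an even subgraph of maximum degree at most $4$;
\item every vertex meets at most three edges of $A\cap B$;
\item given a prescribed value on each edge outside $B\cup C$ and a forbidden value on each edge of $B$, some $\Z_3$-circulation of $K$ takes all prescribed values and avoids all forbidden ones.
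\end{enumerate}
\end{LemmaA}
\begin{IEEEproof}
We construct vertex-disjoint connected subgraphs $N_0,N_1,\ldots$, called \emph{cells}, until they contain all vertices. Let $W$ be the vertex set of the cells chosen so far. Each component of $K-W$ will have exactly one \emph{reserved} edge to $W$.

Let $N_0$ be a vertex $r$, chosen as an end of $q$ if $q$ is given. For each component of $K-r$, reserve one edge to $r$ and put it in $A$. We choose $q$ as one of these edges if it is given and is not a loop.

At step $i\geq1$, take a component $D$ of $K-W$. If $D$ is bridgeless, it has at least three edges to $W$. Otherwise each end piece of $D$ has at least two edges to $W$, and some end piece does not meet the reserved edge. In either case, a connected bridgeless subgraph of $D$ has two unreserved edges to $W$. Put these two edges in $B$. If their ends in $D$ coincide, let $N_i$ be that vertex. Otherwise let $N_i$ be the union of two edge-disjoint paths in $D$ between these ends. Put $E(N_i)$ in both $A$ and $C$.

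For each component $D'$ of $D-V(N_i)$, put in $A$ one edge from $D'$ to $N_i$. If the reserved edge of $D$ ends in $D'$, it remains the reserved edge of $D'$. For every other $D'$, reserve the edge just chosen. Thus at most one of these new edges is unreserved. A reserved edge stays reserved until both its ends are in $W$, so it never enters $B$. In particular, $q\notin B\cup C$.

By reverse induction on the steps, the edges of $A$ within each component $D$ that occurs connect all of $D$. This gives (a).

For (b), at most two edges of $B$ join $N_i$ to earlier cells. An edge of $A\cap B$ from $N_i$ to a later cell entered $A$ at step $i$ and was not reserved. There is at most one such edge.

For (c), treat the cells $N_i$ with $i\geq1$ in reverse order. When $N_i$ is reached, the only edges meeting it that have no value are those of $E(N_i)$ and its two edges of $B$ to earlier cells. Each of the latter has two allowed values, and the sum of two $2$-element subsets of $\Z_3$ is all of $\Z_3$. So we can make the net outflow from $V(N_i)$ zero, and then extend over the connected graph $N_i$. Conservation at $r$ follows from conservation elsewhere.
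\end{IEEEproof}

\begin{LemmaA}\label{lem:circ}
Let $H$ be a frame of $G$. There is an integer circulation $f$ on $G$ with
\[
\ell_f(v)\leq\frac{d(v)}2+\frac{d_H(v)}6+9\qquad\text{for all }v,
\]
such that the edges on which $f$ vanishes are covered by four $2$-regular subgraphs.
\end{LemmaA}
\begin{IEEEproof}
\emph{Step 1: removing small cuts of $H$.} Suppose that $\delta_H(X)=\{e\}$. Then $X$ is even. If $Y$ is odd and $e\in\delta_H(Y)$, then $X\triangle Y$ is odd and $\delta_H(X\triangle Y)=\delta_H(Y)\setminus\{e\}$. Hence $H-e$ is still a frame, and we may assume that $H$ is bridgeless.

Put $(G_0,H_0)=(G,H)$. If $H_{i-1}$ has a cut with exactly two edges, choose an inclusion-minimal set $X_i$ having such a cut. Write it as $\{u_ia_i,b_iw_i\}$ with $a_i,b_i\in X_i$. In both graphs, replace these edges by
\[
p_i=u_iw_i\qquad\text{and}\qquad q_i=b_ia_i,
\]
oriented as written. We call this a \emph{switch}, and denote the result by $(G_i,H_i)$. A switch only pairs four half-edges differently. It preserves degrees, and so preserves odd sets.

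If $Y\subseteq X_i\setminus\{a_i\}$ or $Y\subseteq V\setminus(X_i\cup\{u_i\})$, then $|\delta_{H_i}(Y)|=|\delta_{H_{i-1}}(Y)|$. Every cut of $H_i[X_i]$ or of $H_i-X_i$ arises from such a $Y$, after complementing within the part if necessary. Both parts are even, so complementing preserves parity. An odd set has odd intersection with one of the parts. It follows that $H_i$ is a bridgeless frame of $G_i$.

Moreover, a nonempty $Y\subseteq X_i\setminus\{a_i\}$ cannot have $|\delta_{H_{i-1}}(Y)|\in\{0,2\}$, since $X_i\setminus Y$ or $Y$ would contradict minimality. So $H_i[X_i]$ is a $3$-edge-connected component of $H_i$. In particular, $X_i$ lies in one component of $H_{i-1}$, and that component is not $3$-edge-connected. Thus the $i$th switch does not touch $X_1,\ldots,X_{i-1}$. The process therefore stops at some $(G_m,H_m)$, where every component of $H_m$ is $3$-edge-connected.

\emph{Step 2: an initial circulation.} Apply Lemma~\ref{lem:structure} to each component $K$ of $H_m$, distinguishing $q_i$ in the component on $X_i$. Let $A,B,C$ be the unions of the resulting sets. Since $H_m$ is a frame, $V(K)$ is even. So $V(K)$ contains an even number of vertices of odd degree in $G_m-E(H_m)$. As $A$ connects $V(K)$, there is a set $P\subseteq A$ for which
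\[
R=\big(E(G_m)\setminus E(H_m)\big)\cup P
\]
is an even subgraph. An Eulerian orientation of $R$ gives a circulation $y_0$ that is $\pm1$ on $R$ and $0$ elsewhere.

\emph{Step 3: undoing the switches.} We maintain a real circulation $y$, a $\Z_3$-circulation $\phi$, and $2$-regular subgraphs $F_1,\ldots,F_4$. Initially $y=y_0$, $\phi\equiv y_0$, and the $F_j$ are empty. Call an edge $e$ \emph{good} if $|y(e)|\leq3$, it lies in at most two of the $F_j$, and it lies in at least one of them when $\phi(e)=0$. The edges outside the frame are good and will not be altered.

We treat each component $K$ of $H_m$ once. Each treatment includes adding to $\phi$ a circulation of $K$, given by Lemma~\ref{lem:structure}(c), after which the undistinguished edges of $K$ satisfy
\begin{equation}\label{eq:phi}
\phi\neq0\ \text{ outside }C,\qquad \phi\equiv y_0\ \text{ on }P\setminus(B\cup C).
\end{equation}
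The value on the distinguished edge can be chosen freely. By Lemma~\ref{lem:konig}, we also split $C\cap E(K)$ into two edge-disjoint $2$-regular subgraphs $C_K^1,C_K^2$.

First treat the components with no distinguished edge, adding $C_K^1$ to $F_1$ and $C_K^2$ to $F_2$. All their edges become good.

Then, for $i=m,\ldots,1$, treat the component $K$ on $X_i$. At this point the current graph is $G_i$. Nothing has been changed in the components on $X_1,\ldots,X_i$, and all edges outside these components are good. In particular, $p_i$ is good. By Menger's theorem, $K$ has two cycles $Q_1,Q_2$ through $q_i$ with no other common edge. If $q_i$ is a loop, both are this loop. We make three changes.
\begin{enumerate}[(a)]
\item Add $(y(p_i)-y(q_i))/2$ to $y$ around each of $Q_1,Q_2$, in the direction of $q_i$. This amount has absolute value at most $2$. Now $y(q_i)=y(p_i)$, and $|y|\leq3$ on $K$.
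\item Arrange \eqref{eq:phi} with $\phi(q_i)=\phi(p_i)$.
\item Add $Q_1$ to the first $F_j$ containing $p_i$, if there is one, and $Q_2$ to the second, if there is one. Add $C_K^1$ and $C_K^2$ to two different $F_j$ that do not contain $p_i$.
\end{enumerate}
All edges of $K$ are now good, and $p_i$ and $q_i$ have the same values and lie in the same $F_j$. Undo the switch, giving these common values and memberships to $u_ia_i$ and $b_iw_i$, oriented as written. This changes nothing on any half-edge. So $y$ and $\phi$ remain circulations, the $F_j$ remain $2$-regular, and the two restored edges are good.

At the end, every edge of $G$ is good. Identify the half-edges of $G$ with those of $G_m$. The values of $y$ at a vertex $v$ were changed along at most two cycles, so
\begin{equation}\label{eq:shift}
\sum_{h\text{ at }v}|y(h)-y_0(h)|\leq8 .
\end{equation}

\emph{Step 4: rounding.} For $a\in\Z_3$, let $c_a(t)$ be the linear interpolation of $|t|$ between consecutive integers congruent to $a$. Explicitly,
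\[
c_0(t)=|t|,\qquad c_{\pm1}(t)=\max\{|t|,(4\mp t)/3\}.
\]
These functions are $1$-Lipschitz. They satisfy $c_a(0)\leq4/3$ and $c_a(\pm1)\leq5/3$, and $c_a(t)=1$ if $t=\pm1$ and $t\equiv a$.

Consider $c_{\phi(h)}(y_0(h))$ for the half-edges $h$ at $v$. It equals $1$ outside the frame. By \eqref{eq:phi}, it is at most $4/3$ on the frame, except possibly on $A\cap B$, on $C$, and on the distinguished edge. These exceptions involve at most $3+4+2=9$ half-edges at $v$, and each adds at most $1/3$. With \eqref{eq:shift}, we obtain
\begin{equation}\label{eq:cost}
\sum_{h\text{ at }v}c_{\phi(h)}(y(h))\leq d(v)+\frac{d_H(v)}3+11 .
\end{equation}

For each $h$, choose an interval $[n,n+3]$ containing $y(h)$, with $n$ an integer congruent to $\phi(h)$. On this interval $c_{\phi(h)}$ is linear, with slope $s_h\in\{-1,-\frac13,\frac13,1\}$. At each vertex $v$, take the three nested sets
\[
S_\theta=\{h\text{ at }v: s_h\geq\theta\},\qquad\theta\in\{-\tfrac13,\tfrac13,1\},
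\]
and let $f$ be any outcome of Lemma~\ref{lem:round}. Each $f(h)$ is an end of the chosen interval, so $|f(h)|=c_{\phi(h)}(y(h))+s_h(f(h)-y(h))$. Also $s_h=-1+\frac23|\{\theta:h\in S_\theta\}|$, and $f-y$ sums to zero at $v$. Therefore
\[
\sum_{h\text{ at }v}s_h\big(f(h)-y(h)\big)=\frac23\sum_\theta\big(f(S_\theta)-y(S_\theta)\big)<6 .
\]
Adding this to \eqref{eq:cost} and halving gives the bound on $\ell_f(v)$. If $f(e)=0$, then $\phi(e)=0$, so $e$ lies in some $F_j$.
\end{IEEEproof}

\subsection{Completing the proof}

By Lemma~\ref{lem:basic}(c), we may assume that $\lambda$ is finite. Form $\widehat G$ from two copies of $G$ by joining the two copies of each boundary vertex with three parallel edges. Let $x$ be $1$ on the new edges and $3/\lambda$ on the others.

Let $X$ be an odd set of $\widehat G$, and let $X_1,X_2\subseteq V$ be its parts in the two copies. If they differ at a boundary vertex, then $\delta(X)$ contains three new edges. Otherwise $X_1\triangle X_2$ avoids $V'$, and its cut $\delta_G(X_1)\triangle\delta_G(X_2)$ has odd size. Then $|\delta(X)|=|\delta_G(X_1)|+|\delta_G(X_2)|\geq\lambda$. In both cases $x(\delta(X))\geq3$.

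Lemma~\ref{lem:frame} gives a frame of $\widehat G$ with maximum degree at most $3\Delta/\lambda+32$. By Lemmas~\ref{lem:circ} and \ref{lem:konig}, the number of $2$-regular subgraphs needed to cover $\widehat G$ is at most
\[
\frac{\Delta+3}{2}+\frac16\Big(\frac{3\Delta}{\lambda}+32\Big)+9+4<\Big(1+\frac1\lambda\Big)\frac\Delta2+20 .
\]
Their restrictions to the first copy of $G$ have degree $1$ only at boundary vertices. They are therefore parallel flows, and they cover $G$. \hfill$\blacksquare$

\end{document}
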